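# Constant functions in Gaussian kernel spaces with constrained functional inputs

Claude

*Autonomous unpublished manuscript*

Smoothing spline ANOVA models with functional covariates add the constants to the space of the Gaussian kernel $\exp(-\gamma\|u-v\|^2/2)$. The components are identifiable only if that space does not already contain the constants. We ask for which $\gamma$ it does. With finite-dimensional covariates, these values form the empty set or a half-line. We consider curves that range over an infinite-dimensional convex set subject to one equation, whose defining functional is continuous on segments and changes sign. The values then form the empty set, an arithmetic progression $\{k\gamma_0:k\ge k_0\}$, or $(0,\infty)$, and all these sets occur. The last occurs exactly when the curves lie on an ellipsoid whose semi-axes satisfy $\sum_j(a_j-r)^2<\infty$ and $a_j>r/\sqrt2$ for some $r>0$. For the same domains we determine when the spaces increase with $\gamma$. On general compact sets of curves, every countable or closed additive semigroup occurs.

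Keywords and phrases: Concurrent regression, Fock space, Gaussian kernel, Identifiability, Reproducing kernel Hilbert space, Smoothing spline ANOVA.

## 1. INTRODUCTION

Gaussian kernels are a convenient way to bring a whole curve into a nonparametric model. On Hilbert spaces they are known to be universal on compact sets and characteristic [5, 19], and their reproducing kernel Hilbert spaces (RKHS) have been described as infinite tensor products [7]. Less is known about how these spaces meet the constants, although a smoothing spline ANOVA (SS ANOVA) decomposition [9, 17] depends on this.

Our question comes from the concurrent model of Zhai, Wang and Wang [18],
$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$
Let $\mathcal X$ be the set of possible values of the curve $\boldsymbol x_i(t,\cdot)$, and let $\mathcal H_\gamma(\mathcal X)$ be the RKHS on $\mathcal X$ with kernel
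$$R_\gamma(u,v)=\exp\{-\gamma\|u-v\|^2/2\}.$$
The effects of time and covariate are separated in [18] through the sum $\{1\}\oplus\mathcal H_1(\mathcal X)$. Theorem 1(ii) there states that $\mathcal H_1(\mathcal X)$ contains no non-zero constant when $\mathcal X$ is complete.

This is correct for non-trivial linear spaces, but not for all complete sets. The Cauchy–Schwarz step in its proof takes $\|1\|\le1$ for granted. For instance, curves are often rescaled to have $\|u\|=1$, and then $1=e^{\gamma/2}e^{-\gamma\|u\|^2/2}$ belongs to $\mathcal H_\gamma(\mathcal X)$ for every $\gamma$.

A second example is less expected. On the set of curves satisfying
$$2\int_0^1u(s)\,ds=\exp\Big\{\frac12\int_0^1u^2(s)\,ds\Big\}, \tag{2}$$
the constants belong to $\mathcal H_\gamma(\mathcal X)$ if and only if $\gamma$ is an integer. We therefore study the set of *confounding scales*
$$\Gamma(\mathcal X)=\{\gamma>0:\ 1\in\mathcal H_\gamma(\mathcal X)\}.$$

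When $\mathcal X\subset\mathbb R^d$ has non-empty interior, Steinwart, Hush and Scovel [16] proved that $\Gamma(\mathcal X)$ is empty. Minh [13] excluded all non-zero polynomials, and [6, 11] treated wider classes of kernels on such domains. On $\mathbb R^d$ the Gaussian spaces also increase with $\gamma$ [16]. Hence $\Gamma(\mathcal X)$ is empty or a half-line for every finite-dimensional $\mathcal X$, and the behavior of (2) is impossible there.

When the squared distance in the kernel is replaced by a metric, $\|1\|^2$ is the magnitude of the domain [12, Theorem 3.5]. Gomi and Tsuji [8] showed that, with squared Hilbert distances, this quantity need not be monotone in the scale. Their sets are finite, so the constants belong to the space at every scale. We know of no earlier description of $\Gamma(\mathcal X)$ under nonlinear constraints in infinite dimensions.

We make three contributions. First, we classify $\Gamma(\mathcal X)$ when $\mathcal X$ is cut out of an infinite-dimensional convex set by one equation. The defining functional only has to be continuous on segments and to change sign. Second, for these domains we find exactly when the nesting property of [16] survives. Third, we show that on general compact domains a countable or closed set of scales occurs if and only if it is closed under addition.

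Section 2 sets up the model space, and Section 3 states the three results. Section 4 translates them into the limiting minimax risk for the main effect of time in a mixed effects version of (1). Section 5 treats examples. All theorems are proved in the Appendix.

## 2. MODEL SPACE AND CONFOUNDING SCALES

Let $E$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,1]^q$, and let $\mathcal X\subset E$ be non-empty. With $\mathcal H^{(1)}$ the second-order Sobolev space on $[0,1]$, the model space of [18] at scale $\gamma$ is
$$\big(\mathcal H^{(1)}\otimes\{1\}\big)+\big(\mathcal H^{(1)}\otimes\mathcal H_\gamma(\mathcal X)\big). \tag{3}$$
The first summand holds the intercept and the main effect of time. The second holds all terms that involve the covariate. The sum is direct if $\gamma\notin\Gamma(\mathcal X)$. Otherwise the second summand contains the first.

Put $M(\gamma)=\|1\|^2_{\mathcal H_\gamma(\mathcal X)}$ for $\gamma\in\Gamma(\mathcal X)$, and $M(\gamma)=\infty$ otherwise. We have $M(\gamma)\le c$ exactly when $R_\gamma-1/c$ is positive semidefinite on $\mathcal X$ [1]. Therefore
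$$\frac1{M(\gamma)}=\inf\Big\{\sum_{j,k}c_jc_kR_\gamma(v_j,v_k):\ v_j\in\mathcal X,\ \sum_jc_j=1\Big\}, \tag{4}$$
where the sums are finite. In particular, $M$ does not change if $\mathcal X$ is translated or replaced by its closure.

Two further facts are immediate. Since $R_\beta R_\gamma=R_{\beta+\gamma}$, the product theorem of [1] shows that $\Gamma(\mathcal X)$ is closed under addition. If $\mathcal X$ contains a line segment, restricting to it and applying [16] shows that $\Gamma(\mathcal X)=\emptyset$. The question is thus one about nonlinear constraints.

**Definition.** We call $\mathcal X$ a *hypersurface* if
$$\mathcal X=\{u\in\mathcal C:\ N(u)=0\},$$
where $\mathcal C\subset E$ is convex and infinite-dimensional, and $N:\mathcal C\to\mathbb R$ is continuous on every line segment and takes both positive and negative values.

The set $\mathcal C$ can encode smoothness bounds, positivity, monotonicity and any number of linear equations. It may be compact. The functional $N$ need not be continuous in $E$, so it may involve derivatives or point values.

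For a hypersurface we always translate so that $0\in\mathcal C$, and **we replace $E$ by the closed linear span of $\mathcal C$**. We call $N$ a *polynomial* if it extends to the linear span of $\mathcal C$ as a function whose restrictions to finite-dimensional subspaces are polynomials of uniformly bounded degree.

An ellipsoid in $E$ is a set
$$\Big\{u:\ \sum_j\langle u-m,e_j\rangle^2/a_j^2=1\Big\},$$
where $m\in E$ and $(e_j)$ is an orthonormal basis. We call it *nearly spherical* if, for some $r>0$,
$$\sum_j(a_j-r)^2<\infty\qquad\text{and}\qquad a_j>r/\sqrt2\ \text{ for all }j. \tag{5}$$

## 3. CLASSIFICATION OF CONFOUNDING SCALES

**Theorem 1.** *Let $\mathcal X$ be a hypersurface. Then exactly one of the following holds:*

*(i) $\Gamma(\mathcal X)=\emptyset$;*

*(ii) $\Gamma(\mathcal X)=\{k_0\gamma_0,(k_0+1)\gamma_0,\dots\}$ for some $\gamma_0>0$ and some integer $k_0\ge1$;*

*(iii) $\Gamma(\mathcal X)=(0,\infty)$.*

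*Case (iii) holds if and only if $\mathcal X$ lies on a nearly spherical ellipsoid, and then*
$$M(\gamma)=e^{\gamma r^2}\prod_j\frac{a_j^2}{r\sqrt{2a_j^2-r^2}}. \tag{6}$$
*Every pair $(\gamma_0,k_0)$ in (ii) arises from a compact hypersurface. Case (ii) does not arise when $N$ is a polynomial.*

Thus, if the constants belong to the spaces of a hypersurface at just two scales with irrational ratio, the curves must satisfy a quadratic equation. This holds although $N$ is not assumed differentiable.

The same method decides when increasing $\gamma$ enlarges the model.

**Theorem 2.** *Let $\mathcal X$ be a hypersurface. Then $\mathcal H_\beta(\mathcal X)\subset\mathcal H_\gamma(\mathcal X)$ for all $0<\beta<\gamma$ if and only if*
$$\mathcal X\subset\{u:\ \langle A(u-m),u-m\rangle=r^2\} \tag{7}$$
*for some $m\in E$, some $r\ge0$ and some self-adjoint $A$ such that $0\le A\le2I$ and $I-A$ is Hilbert–Schmidt. If there is no such representation, there is $\delta_0>0$ such that the inclusion with $\beta<\gamma$ can hold only when $\gamma-\beta$ is an integer multiple of $\delta_0$.*

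Outside (7), then, only a discrete set of larger scales can retain all the functions available at a given scale.

General domains are far less rigid than hypersurfaces.

**Theorem 3.** *Let $S\subset(0,\infty)$ be countable, or closed in $(0,\infty)$. There is a compact $\mathcal X\subset E$ with $\Gamma(\mathcal X)=S$ if and only if $S$ is closed under addition.*

For example, there is a compact set of curves on which the sum (3) is direct exactly when $\gamma$ is irrational. We do not determine which semigroups occur among those that are neither countable nor closed.

## 4. STATISTICAL PROPERTIES

Consider the mixed effects version of (1) and (3),
$$y_i(t)=\mu(t)+Z(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t), \tag{8}$$
observed at fixed times $t_1,\dots,t_J$. Here $\mu\in\mathcal H^{(1)}$ is unknown. The process $Z$ is centered Gaussian with known covariance $R^{(1)}(t,t')R_\gamma(u,u')$, where $R^{(1)}$ is a reproducing kernel of $\mathcal H^{(1)}$.

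The covariates take values in $\mathcal X$ and are independent and identically distributed across subjects. The error vectors are also independent and identically distributed, with mean zero, finite variances and a law that does not depend on $\mu$. The covariates, the errors and $Z$ are mutually independent.

**Theorem 4.** *In model (8), suppose that the support of $\boldsymbol x_1(t_1,\cdot)$ is the closure of $\mathcal X$. Then, almost surely,*
$$\lim_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\mu\in\mathcal H^{(1)}}\mathbb E\big[\{\hat\mu-\mu(t_1)\}^2\mid \boldsymbol x_1,\dots,\boldsymbol x_n\big]=\frac{R^{(1)}(t_1,t_1)}{M(\gamma)},$$
*where the infimum is over all estimators.*

The link between RKHS norms and the estimation of a mean is classical [15, 6], and Theorem 4 adapts it to (8). It shows that $\Gamma(\mathcal X)$ is exactly the set of scales at which this risk fails to vanish. The difficulty concerns the separation of the effects, not the prediction of their sum. Centering the kernel with respect to a probability measure on $\mathcal X$ restores a direct sum at every scale.

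## 5. APPLICATIONS

### 5.1 Normalized curves

Write $\bar u=\int_0^1u(s)\,ds$. Standardized curves satisfy $\bar u=0$ and $\|u\|=1$. They form a sphere in the subspace of centered curves, so $M(\gamma)=e^\gamma$. At the scale $\gamma=1$ of [18], the limiting risk in Theorem 4 is $R^{(1)}(t_1,t_1)/e$.

Next let the level and the variation of a curve carry different weights:
$$\mathcal X_\lambda=\{u\in L^2[0,1]:\ \|u-\bar u\|^2+\lambda\bar u^2=1\},\qquad\lambda>0.$$
Write the constraint as $\langle Bu,u\rangle=1$. If (7) holds, the symmetry $u\mapsto-u$ gives $Am=0$, and hence $A=r^2B$. The Hilbert–Schmidt condition forces $r=1$. Theorem 1 now yields
$$M(\gamma)=\frac{e^\gamma}{\sqrt{\lambda(2-\lambda)}}\quad(\lambda<2),\qquad\Gamma(\mathcal X_\lambda)=\emptyset\quad(\lambda\ge2).$$
By Theorem 2, the spaces are nested if and only if $\lambda\le2$.

In finite dimensions there is no such threshold. Every ellipsoid there satisfies (5) for small $r$, and carries the constants by Lemma 3 below.

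### 5.2 A relation between mean and variance

Equation (2) ties the variance of a curve to its mean through $\|u-\bar u\|^2=2\log(2\bar u)-\bar u^2$. On this hypersurface $(2\bar u)^ke^{-k\|u\|^2/2}=1$, so every positive integer is a confounding scale. Lemma 2 below shows that there are no others, because $2\bar u$ has a simple zero. Its uniqueness statement also gives $M(k)=4^kk!/k^k$. The limiting risk is therefore $R^{(1)}(t_1,t_1)/4$ at $\gamma=1$, and zero at every non-integer $\gamma$.

Finite-dimensional approximations approach these values. By (4), if sets $\mathcal X_d$ increase to a dense subset of $\mathcal X$, their values of $M(\gamma)$ increase to that of $\mathcal X$.

## APPENDIX

Let $E_{\mathbb C}$ be the complexification of $E$. Write $z\cdot w$ for the bilinear extension of the inner product, and put $\rho(z)=z\cdot z/2$. A function on an open subset of $E_{\mathbb C}$ is holomorphic if it is continuous and holomorphic on complex lines. It then has local Taylor expansions in continuous homogeneous polynomials [14]. We call an entire function *real* if it is real on $E$.

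Fix an orthonormal basis $(e_j)$ of $E$. The Fock space $\mathcal F_\gamma$ [2, 3] has kernel $\exp(\gamma z\cdot\bar w)$. It consists of the entire functions $F=\sum_\alpha f_\alpha z^\alpha$ for which
$$\|F\|_\gamma^2=\sum_\alpha|f_\alpha|^2\alpha!\,\gamma^{-|\alpha|}=\sup_d\Big(\frac\gamma\pi\Big)^d\int_{\mathbb C^d}|F(z)|^2e^{-\gamma\|z\|^2}dz \tag{9}$$
is finite. The space does not depend on the basis, and
$$|F(z)|\le\|F\|_\gamma e^{\gamma\|z\|^2/2},\qquad\|FG\|_{\beta+\gamma}\le\|F\|_\beta\|G\|_\gamma. \tag{10}$$

We have $R_\gamma(u,v)=e^{-\gamma\rho(u)}e^{\gamma u\cdot v}e^{-\gamma\rho(v)}$. So $\mathcal H_\gamma(\mathcal X)$ consists of the restrictions of $e^{-\gamma\rho}F$ for real $F\in\mathcal F_\gamma$, and the norm is the least possible $\|F\|_\gamma$ [1, 16]. In particular,
$$\gamma\in\Gamma(\mathcal X)\iff\text{some real }F\in\mathcal F_\gamma\text{ equals }e^{\gamma\rho}\text{ on }\mathcal X. \tag{11}$$

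Let $\mathcal W$ be the algebra of entire functions that are weakly sequentially continuous. By (10), each $F\in\mathcal F_\gamma$ is a uniform limit on bounded sets of polynomials in finitely many coordinates. Hence $\mathcal F_\gamma\subset\mathcal W$. In contrast $e^{\gamma\rho}\notin\mathcal W$, since $e_n\to0$ weakly while $\rho(e_n)=1/2$.

**Lemma 1.** *Let $\mathcal C$ be convex with dense affine hull, and let $h$ be holomorphic on a ball of $E_{\mathbb C}$ centered at $b\in\mathcal C$. Suppose that, for each $u\in\mathcal C$, $h(b+\varepsilon(u-b))=0$ for all small $\varepsilon>0$. Then $h=0$. This also holds when $E$ is finite-dimensional.*

*Proof.* Each homogeneous Taylor term of $h$ at $b$ vanishes on $\mathcal C-b$. A polynomial that vanishes on a convex set vanishes on its affine hull. By continuity each term vanishes on $E$, and hence on $E_{\mathbb C}$. □

The next lemma is the main step. A resultant, formed as in the Weierstrass preparation theorem, carries an identity from $\mathcal X$ to a complex hypersurface. A weak limit then lets the value of $\rho$ vary independently of the point.

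**Lemma 2.** *Let $\mathcal X$ be a hypersurface, $\beta,\gamma>0$, and let $F\in\mathcal W$ equal $e^{\beta\rho}$ on $\mathcal X$.*

*(a) If $G\in\mathcal W$ equals $e^{\gamma\rho}$ on $\mathcal X$, then $|F|^{1/\beta}=|G|^{1/\gamma}$ on $E_{\mathbb C}$.*

*(b) If $H\in\mathcal W$ vanishes on $\mathcal X$, then $H=0$.*

*(c) If $N$ is a polynomial and $F\in\mathcal F_\beta$, then $F$ has no zeros.*

*Proof.* (a) Put $\Phi=F-e^{\beta\rho}$ and $\Psi=G-e^{\gamma\rho}$. Since $e^{\beta\rho}\notin\mathcal W$, we have $\Phi\not\equiv0$. Apply Lemma 1 at a point where $N<0$, and use the continuity of $N$ on segments. This gives $a\in\mathcal C$ with $N(a)<0$ and $\Phi(a)\ne0$. Choose $b\in\mathcal C$ with $N(b)>0$, and write
$$z(\zeta,w)=a+\zeta(w-a),\qquad\zeta\in\mathbb C,\ w\in E_{\mathbb C}.$$

*Step 1: common zeros.* Choose $T>1$ such that $\Phi(z(\zeta,b))\neq0$ on $|\zeta|=T$. By compactness of this circle, the same holds with $b$ replaced by any $w$ in some open ball $B\subset E_{\mathbb C}$ centered at $b$.

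By the argument principle, the number $k$ of zeros of $\Phi(z(\cdot,w))$ in $|\zeta|<T$ is constant on $B$. It is positive because the segment $[a,b]$ meets $\mathcal X$. List the zeros with multiplicity as $\zeta_1(w),\dots,\zeta_k(w)$, and put
$$D(w)=\prod_{j=1}^k\Psi\big(z(\zeta_j(w),w)\big).$$
By Newton's identities, $D$ is a polynomial in the power sums
$$\frac1{2\pi i}\oint_{|\zeta|=T}\Psi(z(\zeta,w))^l\,\frac{\partial_\zeta\Phi(z(\zeta,w))}{\Phi(z(\zeta,w))}\,d\zeta,\qquad l=1,\dots,k.$$
Hence $D$ is holomorphic on $B$.

If $w\in B\cap\mathcal C$ and $N(w)>0$, the segment $[a,w]$ meets $\mathcal X$, so $D(w)=0$. Lemma 1 gives $D\equiv0$. Thus, for every $w\in B$, the functions $\Phi$ and $\Psi$ have a common zero $z(\zeta,w)$ with $|\zeta|<T$.

*Step 2: a weak limit.* Fix $w\in B$, at distance $s_0$ from the boundary of $B$. Write $f(\zeta)$, $g(\zeta)$ and $p(\zeta)$ for the values of $F$, $G$ and $\rho$ at $z(\zeta,w)$.

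Let $0<s<s_0$. Step 1, applied to $w+se_n$, gives common zeros $z(\xi_n,w)+\xi_nse_n$ with $|\xi_n|<T$. Along a subsequence $\xi_n$ converges to some $\zeta(s)$. The common zeros then converge weakly to $z(\zeta(s),w)$, and their values of $\rho$ converge to
$$\sigma(s)=p(\zeta(s))+\zeta(s)^2s^2/2.$$
Since $F,G\in\mathcal W$, we obtain
$$f(\zeta(s))=e^{\beta\sigma(s)},\qquad g(\zeta(s))=e^{\gamma\sigma(s)}. \tag{12}$$

*Step 3: continuation.* We have $\zeta(s)\ne0$ because $\Phi(a)\neq0$. A fixed $\zeta\ne0$ can satisfy the first equation in (12) for only finitely many $s\in(0,s_0)$. So there is a convergent sequence $s_j$ such that the points $\zeta(s_j)$ are distinct and converge to some $\zeta_*$. The numbers $\sigma(s_j)$ converge to some $\sigma_*$, and (12) holds in the limit. In particular $\zeta_*\ne0$.

Near $\zeta_*$ write $f=e^{\beta L_1}$ and $g=e^{\gamma L_2}$, with $L_1,L_2$ holomorphic and $L_1(\zeta_*)=L_2(\zeta_*)=\sigma_*$. The differences $L_1(\zeta(s_j))-\sigma(s_j)$ lie in $(2\pi i/\beta)\mathbb Z$ and tend to zero. The same reasoning applies to $L_2$. Therefore
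$$L_1(\zeta(s_j))=\sigma(s_j)=L_2(\zeta(s_j))\qquad\text{for large }j. \tag{13}$$
It follows that $L_1=L_2$, so $|f|^{1/\beta}=|g|^{1/\gamma}$ near $\zeta_*$.

Such an identity between entire functions of one variable extends from an open set to $\mathbb C$. Indeed, either both functions are zero, or $\beta^{-1}\log|f|-\gamma^{-1}\log|g|$ is harmonic off a discrete set. Taking $\zeta=1$ proves (a) on $B$. The same extension along complex lines through $b$ proves it everywhere.

(b) Part (a) gives $|F+H|=|F|$. Near a point of $\mathcal X$, the holomorphic function $(F+H)/F$ has modulus one, and it equals one at that point. It is therefore identically one there, so $H=0$.

(c) Let $E_0$ be the linear span of $\mathcal C$. Choose the basis $(e_n)$ in $E_0$, and extend $N$ to $E_0+iE_0$. Repeat Step 1 with $N$ in place of $\Psi$. Apply Lemma 1 in each subspace spanned by $a$, $b$ and finitely many other points of $\mathcal C$. This gives $D=0$ on $B\cap(E_0+iE_0)$.

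Fix $w$ in this set. The polynomials $P_n(\zeta,s)=N(z(\zeta,w+se_n))$ have bounded degree, and they are non-zero because $N(a)\neq0$. Normalize their coefficient vectors and pass to a subsequence converging to a polynomial $P\ne0$. Step 2, carried out within this subsequence, gives the first equation in (12) together with $P(\zeta(s),s)=0$.

Write $P(\zeta,s)P(\zeta,-s)=\tilde P(\zeta,s^2)$, where $\tilde P\ne0$ is a polynomial. The first equality in (13) and the identity theorem give
$$\tilde P\big(\zeta,\ 2\{L_1(\zeta)-p(\zeta)\}/\zeta^2\big)=0\qquad\text{near }\zeta_*.$$
Suppose that $f$ has a zero of order $l$. Continuing around it shows that this identity also holds with $L_1+2\pi ijl/\beta$ in place of $L_1$, for every integer $j$. This forces $\tilde P=0$, a contradiction.

So $f$ has no zeros, and in particular $F(a)\ne0$. By (10) and Hadamard's theorem, $\log f$ is a polynomial of degree at most two. Thus the Taylor terms of $\log F$ at $a$ of degree at least three vanish on a dense subset of $B-a$, and hence identically. So $F$ is the exponential of a polynomial near $a$, and therefore everywhere. □

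The following description of Gaussian functions in Fock space is classical; see [3]. We include the short proof.

**Lemma 3.** *Let $Q(z)=\frac12Kz\cdot z+\ell\cdot z+c$, with $K$ bounded and self-adjoint on $E$, $\ell\in E$ and $c\in\mathbb R$. Then $e^{\gamma Q}\in\mathcal F_\gamma$ if and only if $K$ is Hilbert–Schmidt and $\|K\|<1$. In that case*
$$\|e^{\gamma Q}\|_\gamma^2=\det(I-K^2)^{-1/2}\exp\big\{2\gamma c+\gamma\langle(I-K)^{-1}\ell,\ell\rangle\big\}. \tag{14}$$
*Every real $F\in\mathcal F_\gamma$ that has no zeros and is positive at some point of $E$ is of this form.*

*Proof.* The quadratic Taylor term of $e^{\gamma Q}$ is a positive multiple of $Kz\cdot z+\gamma(\ell\cdot z)^2$. By (9), membership in $\mathcal F_\gamma$ therefore forces $K$ to be Hilbert–Schmidt.

For such $K$, use an eigenbasis, with eigenvalues $\kappa_j$. The integral in (9) factorizes. Apart from $e^{2\gamma c}$, its $j$th factor is $(1-\kappa_j^2)^{-1/2}\exp\{\gamma\ell_j^2/(1-\kappa_j)\}$ if $|\kappa_j|<1$, and is infinite otherwise. This proves the criterion and (14).

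In the last statement, $F$ has a real entire logarithm. By (10) and Hadamard's theorem, this logarithm has degree at most two on each line through the origin. It therefore equals its Taylor polynomial of degree two. □

**Proof of Theorem 1.** Suppose that $\Gamma=\Gamma(\mathcal X)$ is non-empty. For $\gamma\in\Gamma$, the function $F_\gamma$ in (11) is unique by Lemma 2(b). By Lemma 2(a), $U=|F_\gamma|^{1/\gamma}$ does not depend on $\gamma$.

*The case where $U$ has no zeros.* Lemma 3 gives $F_\gamma=e^{\gamma Q}$, so $\rho=Q$ on $\mathcal X$. Put
$$A=I-K,\qquad m=A^{-1}\ell,\qquad r^2=2c+\langle Am,m\rangle.$$
The equation $\rho=Q$ becomes $\langle A(u-m),u-m\rangle=r^2$. By Lemma 2(b), $\mathcal X$ is not a single point, so $r^2>0$. This is an ellipsoid with $r^2/a_j^2=1-\kappa_j$. The conditions $\sum\kappa_j^2<\infty$ and $|\kappa_j|<1$ are equivalent to (5).

Conversely, every nearly spherical ellipsoid has the form $\{\rho=Q\}$ with such a $K$. If it contains $\mathcal X$, then $e^{\gamma Q}$ satisfies (11) for every $\gamma>0$. Uniqueness gives $M(\gamma)=\|e^{\gamma Q}\|_\gamma^2$, and (14) becomes (6).

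*The case where $U$ has a zero.* By Lemma 2(c), this cannot happen for polynomial $N$. Take a complex line through the zero and a point of $\mathcal X$. On this line $F_\gamma$ vanishes at the zero to a positive integer order $n_\gamma$, and $n_\gamma/\gamma$ does not depend on $\gamma$. So the group generated by $\Gamma$ is $\gamma_0\mathbb Z$ for some $\gamma_0>0$.

Since $\Gamma$ is closed under addition, $\gamma_0=\gamma'-\gamma''$ with $\gamma',\gamma''\in\Gamma$. Define $G=F_{\gamma'}/F_{\gamma''}$ where $U>0$, and $G=0$ elsewhere. Then $|G|=U^{\gamma_0}$, so $G$ is continuous. By the removable singularity theorem it is holomorphic on every line, and hence entire. It is real and equals $e^{\gamma_0\rho}$ on $\mathcal X$. Consequently
$$k\gamma_0\in\Gamma\iff G^k\in\mathcal F_{k\gamma_0}.$$
The forward implication uses $|G^k|=|F_{k\gamma_0}|$ and (9), and the reverse one is (11).

We now use Janson's hypercontractive inequality [10, 4]. It states that, for an entire function $G$ on $\mathbb C^d$, the quantity
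$$\Big\{\Big(\frac{p\gamma_0}{2\pi}\Big)^d\int_{\mathbb C^d}|G(z)|^pe^{-p\gamma_0\|z\|^2/2}dz\Big\}^{1/p}$$
is non-increasing in $p>0$. Taking $p=2k$ and the supremum over $d$ shows that $\|G^k\|_{k\gamma_0}^{1/k}$ is non-increasing in $k$. This proves (ii).

*Every pair occurs.* Since $\Gamma(c\mathcal X)=c^{-2}\Gamma(\mathcal X)$, we may take $\gamma_0=1$. Put $\eta=1/(4k_0-2)$ and
$$G(z)=\int_0^1s^{\eta-1}e^{(1-s)z_1^2/2}ds,\qquad N=G-e^\rho,\qquad\mathcal C=\{u:|u_j|\le L2^{-j}\text{ for all }j\}.$$
We have $N(0)=1/\eta-1>0$, and $N(Le_2/4)<0$ for large $L$. So $\mathcal X$ is a compact hypersurface, and $G\in\mathcal W$ equals $e^\rho$ on it.

Write $G=e^wh(w)$, where $w=z_1^2/2$ and $h(w)=\int_0^1s^{\eta-1}e^{-sw}ds$. The function $h$ has exponential type, and it is asymptotic to a positive multiple of $w^{-\eta}$ as $w\to+\infty$. By Hadamard's theorem it has a zero, which is not at the origin. The zero is simple because $wh'+\eta h=e^{-w}$.

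If $\gamma\in\Gamma$, Lemma 2(a) gives $|F_\gamma|=|G|^\gamma$, so $\gamma$ is an integer. As before, $k\in\Gamma$ if and only if $G^k\in\mathcal F_k$.

For $0\le b,b'<1$, the inner product of $e^{kbz_1^2/2}$ and $e^{kb'z_1^2/2}$ in $\mathcal F_k$ is $(1-bb')^{-1/2}$. All Taylor coefficients involved are non-negative, so Tonelli's theorem gives
$$\|G^k\|_k^2=\int_{[0,1]^{2k}}\{1-(1-\bar s)(1-\bar s')\}^{-1/2}\prod_{j=1}^k(s_js_j')^{\eta-1}\,ds\,ds',$$
where the bars denote averages of $k$ coordinates. The expression in braces lies between $(\bar s+\bar s')/2$ and $\bar s+\bar s'$. By homogeneity at the origin, the integral is finite exactly when $2k\eta>1/2$, that is, when $k\ge k_0$. □

**Proof of Theorem 2.** Suppose that $\mathcal H_\beta(\mathcal X)\subset\mathcal H_\gamma(\mathcal X)$, with $\delta=\gamma-\beta>0$. Applying the inclusion to $e^{-\beta\rho}$ gives a real $G\in\mathcal F_\gamma$ equal to $e^{\delta\rho}$ on $\mathcal X$.

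For any real $F\in\mathcal F_\beta$, the inclusion says that $GF$ agrees on $\mathcal X$ with a member of $\mathcal F_\gamma$. By Lemma 2(b) they agree everywhere. So multiplication by $G$ maps $\mathcal F_\beta$ into $\mathcal F_\gamma$, and it is bounded by the closed graph theorem. Applying it to the kernel function at $z$ and using (10) gives
$$|G(z)|\le Ce^{\delta\|z\|^2/2}. \tag{15}$$

By Lemma 2(a), $U=|G|^{1/\delta}$ is the same for all pairs $\beta<\gamma$ for which the inclusion holds. If $U$ has a zero, comparing orders of vanishing as above shows that all the differences $\delta$ are multiples of one number $\delta_0$.

If $U$ has no zeros, Lemma 3 gives $G=e^{\delta Q}$, where the operator $K$ of $Q$ is Hilbert–Schmidt. Put $A=I-K$. On $iE$, the bound (15) gives $A\le2I$. On $E$, it gives $A\ge0$ and $\ell\perp\ker A$. Since $K$ is compact, $A$ has closed range, so $\ell=Am$ for some $m$. The equation $\rho=Q$ on $\mathcal X$ now gives (7). This proves necessity and the last assertion.

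Conversely, assume (7) and translate so that $m=0$. For any $\delta=\gamma-\beta>0$, the function $G=\exp\{\delta(Kz\cdot z+r^2)/2\}$, with $K=I-A$, equals $e^{\delta\rho}$ on $\mathcal X$. It suffices to show that $G\mathcal F_\beta\subset\mathcal F_\gamma$.

Let $E_1$ be the finite-dimensional span of the eigenvectors of $K$ with eigenvalues $\pm1$, and let $E_2=E_1^\perp$. The Fock spaces are tensor products of those over $E_1$ and $E_2$, and $G$ factorizes accordingly. The first factor satisfies (15), so it is a bounded multiplier by the finite-dimensional integral in (9). The second belongs to $\mathcal F_\delta$ by Lemma 3, so it is a bounded multiplier by (10). The tensor product of these two operators is bounded. □

**Proof of Theorem 3.** Necessity was noted in Section 2. A segment realizes $S=\emptyset$, and a point realizes $S=(0,\infty)$. We exclude these two cases.

*A reduction.* Let $E_1$ be a separable real Hilbert space. Let $\psi$ be a holomorphic map from $\{\operatorname{Re}\zeta<1\}$ into its complexification, real on the real axis, with $\|\psi\|\le1/2$ on $[1/4,1/2]$. In $\ell^2$, with basis $e_0,e_1,\dots$, put
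$$\mathcal B=\Big\{v/\|v\|:\ v=e_0+\sum_{j\ge1}v_je_j,\ |v_j|\le2^{-j}\Big\}.$$
Identify $E$ with $E_1\oplus\ell^2$. With $b(\zeta)=(2\zeta-\|\psi(\zeta)\|^2)^{1/2}$, define the compact set
$$\mathcal X=\{(\psi(\zeta),b(\zeta)v):\ 1/4\le\zeta\le1/2,\ v\in\mathcal B\}.$$
On this set $\rho=\zeta$. We claim that $\gamma\in\Gamma(\mathcal X)$ if and only if some real $F$ in the space $\mathcal F_\gamma$ over $E_1$ satisfies
$$F(\psi(\zeta))=e^{\gamma\zeta},\qquad\operatorname{Re}\zeta<1. \tag{16}$$

Sufficiency follows from (11). For necessity, let $\tilde F$ satisfy (11), and fix $\zeta\in[1/4,1/2]$ and $n\ge1$. The function $v\mapsto\tilde F(\psi(\zeta),b(\zeta)v/\|v\|)$ is real analytic on the connected set $\operatorname{span}(e_0,\dots,e_n)\setminus\{0\}$. It equals $e^{\gamma\zeta}$ on an open cone, and hence at $v=e_n$. Letting $n\to\infty$ gives $\tilde F(\psi(\zeta),0)=e^{\gamma\zeta}$. The identity theorem now yields (16) with $F=\tilde F(\cdot,0)$.

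*Countable $S=\{s_1,s_2,\dots\}$.* Take $E_1=\ell^2$ and $\psi(\zeta)=(c_je^{s_j\zeta})_{j\ge1}$, with $c_j=2^{-j-1}e^{-s_j}$. The functions $F=z_j/c_j$ show that $S\subset\Gamma(\mathcal X)$.

Conversely, (16) gives
$$e^{i\gamma\tau}=\sum_\alpha f_\alpha c^\alpha\exp\Big(i\tau\sum_j\alpha_js_j\Big),\qquad\tau\in\mathbb R.$$
The series converges absolutely by Cauchy–Schwarz and (9). Multiply by $e^{-i\gamma\tau}$, average over $[-T,T]$, and let $T\to\infty$. It follows that $\gamma=\sum_j\alpha_js_j$ for some $\alpha$, so $\gamma\in S$.

*Closed $S$.* A semigroup with infimum zero is dense in $(0,\infty)$, so here $s_0=\min S$ exists and is positive. In the Sobolev space $H^1(s_0,\infty)$, let $k_s$ represent evaluation at $s$. Let $E_1$ be the closed span of $\{k_s:s\in S\}$.

Let $\psi(\zeta)$ be the projection onto the complexification of $E_1$ of the function $s\mapsto\varepsilon e^{(\zeta-1)s}$, where $\varepsilon>0$ is small enough for the reduction. For $s\in S$ we have $\psi(\zeta)\cdot k_s=\varepsilon e^{-s}e^{s\zeta}$, so $S\subset\Gamma(\mathcal X)$. Also,
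$$\|\psi(\zeta)\|\le C(1+|\zeta|)e^{s_0\operatorname{Re}\zeta},\qquad\operatorname{Re}\zeta\le0. \tag{17}$$

Suppose that (16) holds for some $\gamma\notin S$. Let $F_n$ be the homogeneous part of $F$ of degree $n$. It satisfies
$$|F_n(z)|\le\|F_n\|_\gamma\,\gamma^{n/2}\|z\|^n/\sqrt{n!}. \tag{18}$$
Choose an integer $n_0$ with $n_0s_0>\gamma+2$, and put
$$h(\zeta)=e^{\gamma\zeta}-\sum_{n<n_0}F_n(\psi(\zeta))=\sum_{n\ge n_0}F_n(\psi(\zeta)).$$
By (17) and (18), the first expression is $O((1+|\zeta|)^{n_0})$ on the closed left half-plane. The second is $O(e^{(\gamma+2)\zeta})$ on the negative axis. Apply the Phragmén–Lindelöf theorem to $h(\zeta)e^{-(\gamma+2)\zeta}(1-\zeta)^{-n_0}$ in each of the two left quadrants. This gives
$$|h(\zeta)|\le C(1+|\zeta|)^{n_0}e^{(\gamma+2)\operatorname{Re}\zeta},\qquad\operatorname{Re}\zeta\le0. \tag{19}$$

Choose a smooth $\chi$ with compact support in $(0,\gamma+1)\setminus S$ and $\chi(\gamma)=1$. Define
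$$\tilde\chi(\zeta)=\int\chi(s)e^{-s\zeta}ds,\qquad\Lambda(g)=\frac1{2\pi}\int_{\mathbb R}\tilde\chi(i\tau)g(i\tau)\,d\tau.$$
Fourier inversion gives $\Lambda(e^{s\zeta})=\chi(s)$. On the left half-plane, $|\tilde\chi(\zeta)|\le C_j(1+|\zeta|)^{-j}e^{-(\gamma+1)\operatorname{Re}\zeta}$ for every $j$. Moving the line of integration to the left and using (19) therefore gives $\Lambda(h)=0$.

Moreover $\Lambda(F_n\circ\psi)=0$ for each $n$. This holds when $F_n=\prod_{j=1}^n(z\cdot k_{s_j})$ with $s_j\in S$, because $\sum_js_j\in S\cup\{0\}$. Such products span a dense subspace of the degree-$n$ part of $\mathcal F_\gamma$, and the functional is continuous there by (17) and (18). The definition of $h$ now gives $1=\Lambda(e^{\gamma\zeta})=0$, a contradiction. □

**Proof of Theorem 4.** Write $\tau^2=R^{(1)}(t_1,t_1)$, $\sigma^2=\operatorname{Var}\epsilon_1(t_1)$ and $u_i=\boldsymbol x_i(t_1,\cdot)$. If $\sum_iw_i=1$, the estimator $\sum_iw_iy_i(t_1)$ has conditional risk
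$$\tau^2\sum_{i,l}w_iw_lR_\gamma(u_i,u_l)+\sigma^2\sum_iw_i^2.$$
Almost surely, every ball centered in $\mathcal X$ contains $u_i$ for infinitely many $i$. Given $c_j$ and $v_j$ as in (4), spread each weight $c_j$ evenly over many subjects with $u_i$ close to $v_j$, using disjoint groups. The second term then tends to zero, and the first approaches $\tau^2\sum_{j,k} c_jc_kR_\gamma(v_j,v_k)$. By (4), the upper limit of the minimax risk is at most $\tau^2/M(\gamma)$.

For the lower bound, suppose that $M=M(\gamma)$ is finite. Put $g=R^{(1)}(\cdot,t_1)/\tau^2$, so that $g\in\mathcal H^{(1)}$ and $g(t_1)=1$. The kernels $R_\gamma-1/M$ and $R^{(1)}(t,t')-\tau^2g(t)g(t')$ are positive semidefinite. Hence so is
$$R^{(1)}(t,t')R_\gamma(u,u')-\tau^2g(t)g(t')/M.$$
Thus $Z$ has the law of $\xi g(t)+Z'$, where $\xi$ is normal with mean zero and variance $\tau^2/M$, and is independent of $Z'$.

In the submodel $\mu=\theta g$, $\theta\in\mathbb R$, the data depend on $\theta$ only through $\theta+\xi$. The minimax risk for a normal mean from this single observation is $\tau^2/M$. This bounds the risk from below for every $n$. □
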